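\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Optimal Active Learning and Efficient Fitting of\\ Single Neuron Models over Polynomial Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic active learning of surrogates $f(p(x))$, where $f$ is a Lipschitz non-linearity and $p$ is a polynomial with $d$ coefficients in a fixed number $k\ge2$ of variables. Such models are used to approximate quantities of interest of parametric differential equations. Existing theory treats the features as arbitrary. It needs $\tilde O(d/\eps^2)$ leverage score samples to reach error $O(OPT)+\eps\|p^*\|^2$, and it assumes that a non-convex problem can be solved exactly.

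We show that the worst-case number of samples is $\tilde\Theta(d/\eps^{k/(k+4)})$, which is $\tilde\Theta(d/\eps^{1/3})$ for two variables. One non-adaptive design attains this bound for every Lipschitz $f$, and no adaptive method does better, even for the ReLU. Leverage score sampling is polynomially worse, because it takes too few samples near the boundary. We also show that the fit can be computed. If the degree may grow by a factor $1+\eta$, every Lipschitz $f$ admits an approximation scheme whose running time is a fixed polynomial in $d$.
\end{abstract}

\section{Introduction}

A common way to build a surrogate for a parametric partial differential equation (PDE) is to solve the equation at a few parameter values $x$, record a quantity of interest $y(x)$, and fit a polynomial. Many quantities of interest are non-negative or have kinks, and it is then natural to pass the polynomial through a non-linearity $f$. The resulting model $f(p(x))$ is a single neuron whose features are the monomials of $x$. Every label costs a PDE solve, so we want to choose the sample points well. The target is not exactly of the form $f(p)$, so we want an agnostic guarantee.

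Gajjar, Hegde and Musco \cite{GHM} proved the first such guarantee for single neurons. For any $d$ features and any $L$-Lipschitz $f$, they showed that $\tilde O(d^2/\eps^4)$ samples drawn by leverage scores give squared error $O(OPT+\eps L^2\|p^*\|^2)$, where $p^*$ is the best linear combination of the features. They also showed that some additive term is needed. The sample bound has since been lowered to $\tilde O(d/\eps^2)$ \cite{GTX,LT}.

All of these theorems allow arbitrary features. Every PDE experiment in \cite{GHM}, on the other hand, uses bivariate polynomials on a rectangle. Those experiments fit well from a few hundred samples, benefit from sampling near the boundary, and solve the non-convex problem without difficulty. They raise three questions that the general theory does not answer. How many PDE solves do these surrogates really need? Where should the solves be placed? Can a near-optimal fit provably be computed? We address all three.

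\subsection{Our Contributions}

Fix $k\ge2$. Let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure on $\Omega=[-1,1]^k$, and let $\cP_q$ be the space of real polynomials of total degree at most $q\ge1$. Its dimension is $d=\binom{q+k}{k}=\Theta(q^k)$. Constants throughout the paper may depend on $k$.

\begin{problem}[Single Neuron Regression over Polynomials]
Given an $L$-Lipschitz $f:\R\to\R$ with $f(0)=0$, and query access to a square integrable $y:\Omega\to\R$, find $p\in\cP_q$ that nearly minimizes $\|f(p)-y\|^2$ from few evaluations of $y$.
\end{problem}

We compare against an arbitrary fixed $p^*\in\cP_q$, such as a minimizer, and write $OPT=\|f(p^*)-y\|^2$.

\begin{theorem}[Main Result]\label{thm:main}
Let $0<\eps\le\gamma\le1/4$. There is an algorithm (Algorithm \ref{alg}) that queries $y$ non-adaptively at
\[
m=O\Big(\frac{d}{\gamma^2}\Big(\frac{\gamma}{\eps}\Big)^{k/(k+4)}\log^{3k+1}\frac d\eps\Big)
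\]
points and returns $\hat p\in\cP_q$ such that, with probability at least $9/10$,
\begin{equation}\label{eq:goal}
\|f(\hat p)-y\|^2\le(1+\gamma)\,OPT+\eps L^2\|p^*\|^2 .
\end{equation}
\end{theorem}

The sample points do not depend on $f$, and $f$ need not be monotone or differentiable. When $\gamma=\eps$ we recover the $\tilde O(d/\eps^2)$ bound of \cite{LT}. When $\gamma$ is constant, as in \cite{GHM,GTX}, the bound is $\tilde O(d/\eps^{k/(k+4)})$. It was asked in \cite{GTX} whether a linear dependence on $1/\eps$ is possible. For polynomial features the dependence turns out to be sublinear, and our exponent is the correct one.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $q\ge2$ and let $\eps$ be below a small constant. Suppose that, for every target $y=\relu(p^*)$ with $p^*\in\cP_q$, an algorithm makes at most $m$ queries and with probability at least $9/10$ outputs a function $\hat y$ with $\|\hat y-y\|^2\le\eps\|p^*\|^2$.
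\begin{enumerate}
\item[(a)] Then $m=\Omega(d/\eps^{k/(k+4)})$, even if the queries are adaptive.
\item[(b)] If the queries are i.i.d.\ leverage score samples, then $m=\Omega(d/\eps^{k/(k+2)})$.
\item[(c)] If the queries are i.i.d.\ uniform samples, then $m=\Omega(d^2/\eps^{k/(k+2)})$.
\end{enumerate}
\end{theorem}

So, up to logarithmic factors, the ReLU is the hardest Lipschitz non-linearity. Leverage score sampling, which is nearly optimal for linear models, is not optimal for neurons. Table \ref{tab} compares the bounds for $k=2$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Sampling method & Number of samples & Source\\
\midrule
Leverage scores & $\tilde O(d^2/\eps^4)$ & \cite{GHM}\\
Leverage scores & $\tilde O(d/\eps^2)$ & \cite{GTX,LT}\\
Uniform & $\Omega(d^2/\eps^{1/2})$ & Theorem \ref{thm:lower}(c)\\
Leverage scores & $\Omega(d/\eps^{1/2})$ & Theorem \ref{thm:lower}(b)\\
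Best possible & $\tilde\Theta(d/\eps^{1/3})$ & Theorems \ref{thm:main} and \ref{thm:lower}(a)\\
\bottomrule
\end{tabular}
\caption{Samples needed for error $O(OPT)+\eps L^2\|p^*\|^2$ with bivariate polynomial features.}
\label{tab}
\end{table}

Algorithm \ref{alg}, like the algorithms of \cite{GHM,GTX,LT}, ends with a non-convex minimization. Our last result replaces that step by an efficient procedure, at the price of a slightly larger degree. Running time counts operations on real numbers and evaluations of $f$ and of elementary functions.

\begin{theorem}[Efficient Fitting]\label{thm:time}
Let $0<\eta\le1$. From the samples of Theorem \ref{thm:main} one can compute a polynomial $\hat p$ of degree at most $(1+\eta)q$ that, with probability at least $9/10$, satisfies
\begin{enumerate}
\item[(a)] the bound \eqref{eq:goal}, in time $\mathrm{poly}(d)\cdot2^{\mathrm{poly}(1/(\eps\eta))}$;
\item[(b)] if $f$ is monotone, the bound \eqref{eq:goal} with a constant in place of $1+\gamma$, in time $\mathrm{poly}(d)\cdot2^{\mathrm{poly}(\log(1/\eps)/\eta)}$.
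\end{enumerate}
\end{theorem}

The main new ingredient is geometric. A design fails when two neurons differ a lot on a set too small to be sampled. Suppose that, after rescaling, they differ by $t$ at one point. Lipschitz continuity only shows that they differ by $\Omega(t)$ on a volume $\Omega(t^k)$. We prove that the volume is $\tilde\Omega(t^{k/2})$, however rough $f$ is (Lemma \ref{lem:needle}). This is the volume on which the cap $\relu(t-|x|^2)$ is positive, which explains why the ReLU is extremal.

\subsection{Related Work}

For linear models, leverage score sampling is analyzed in \cite{CM}, and Chen and Price \cite{CP} obtain the optimal number of samples. For single neurons with arbitrary features, Gajjar et al.\ \cite{GTX} improved the bound of \cite{GHM} and introduced the penalized objective that we use. Li and Tai \cite{LT} obtained the factor $1+\eps$ and showed that $\tilde\Theta(d/\eps^2)$ samples are needed for it in the worst case. Unknown non-linearities are treated in \cite{GTX,ILTW}, and ReLU regression with queries under Gaussian features in \cite{DKM}.

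General analyses of non-linear least squares bound the sample size by covering numbers and the largest ratio of sup norm to $L^2$ norm over differences of models \cite{EST,ACD}. Our concentration argument follows this pattern. For a ReLU of a polynomial the ratio is infinite, and our contribution is a nearly sharp bound on a regularized version of it. The lower bounds use hidden bumps, a standard device in information-based complexity \cite{Novak} that also underlies the hypercube example of \cite{GHM}.

Under standard hardness assumptions, agnostically learning a neuron to a constant factor is intractable for general features \cite{DKMR}, and reaching $OPT+\eps$ takes time $d^{\mathrm{poly}(1/\eps)}$ for Gaussian features \cite{DKR}. Efficient constant-factor algorithms such as \cite{DGKKS,DKTZ} assume log-concave or similarly regular feature distributions, whereas polynomial features lie on a $k$-dimensional surface in $\R^d$. Our algorithm combines the shifting technique of Baker \cite{Baker} and Hochbaum and Maass \cite{HM} with gluing by a partition of unity \cite{BM}.

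\section{Preliminaries}

\textbf{Notation.} The letters $C$ and $c$ denote positive constants that may change from line to line. We write $|A|$ for the volume of a set and $|x|$ for the Euclidean norm of a vector. We set $\alpha=k/(k+4)$ and $\cL(p)=\|f(p)-y\|^2$. Replacing $f$ by $f(\cdot/L)$ and $p$ by $Lp$, we assume from now on that $L=1$.

\medskip\noindent\textbf{Graded Sampling.} Our design uses a Chebyshev grid, refined geometrically at the boundary as in $hp$ finite element methods.

\begin{definition}[Cells and Boxes]\label{def:mesh}
Cut $[-1,1]$ at the points $\cos\frac{j\pi}{2q}$ for $0<j<2q$. A \emph{cell} is a product of $k$ of the resulting intervals. Now also cut at $\pm\cos\frac{2^{-j}\pi}{2q}$ for $1\le j\le\lceil\log_2(1/\eps)\rceil$. A \emph{box} is a product of $k$ of these finer intervals.
\end{definition}

There are $O(d\log^k(1/\eps))$ boxes. For $0\le a<b\le\pi/2$, the interval $[\cos b,\cos a]$ has length $\Theta((b-a)b)$. This gives three facts.
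\begin{enumerate}
\item[(G1)] Boxes that touch have side lengths within a constant factor of each other, in each coordinate.
\item[(G2)] The boxes that touch $\partial\Omega$ fill at most a $C\eps$ fraction of any cell.
\item[(G3)] Every cell has volume at least $cq^{-2k}$.
\end{enumerate}
We draw $N$ independent uniform points from each box. A point $x_i$ drawn from $B$ has weight $w_i=|B|/N$ and label $y_i=y(x_i)$. Define
\[
\|g\|_S^2=\sum_iw_i\,g(x_i)^2,\qquad \|g\|_\square^2=\sum_B|B|\sup_Bg^2 .
\]
Then $\E\|g\|_S^2=\|g\|^2$, and $\|g\|_S\le\|g\|_\square$ always holds.

\medskip\noindent\textbf{Properties of Polynomials.} Let $Q=I_1\times\dots\times I_k$ be a cell. Let $M_Q(p)$ be the maximum of $|p|$ over the product of the complex discs centered at the midpoints of the $I_j$ with radii $2|I_j|$. In coordinates where $Q=[-1,1]^k$, Cauchy's estimate bounds the coefficient of $z^\beta$ in $p$ by $4^{-|\beta|}M_Q(p)$. So if $p_D$ is the degree $D$ Taylor polynomial of $p$ at the center of $Q$, then
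\begin{equation}\label{eq:taylor}
\sup_Q|p-p_D|\le2^{k-D}M_Q(p).
\end{equation}
The next lemma is a variant of classical bounds on quadrature sums \cite{LMN}.

\begin{lemma}\label{lem:local}
Every $p\in\cP_{2q}$ satisfies $\sum_Q|Q|\,M_Q(p)^2\le C\|p\|^2$. In particular, $\|p\|_S\le C\|p\|$.
\end{lemma}

\section{Main Result}

Algorithm \ref{alg} draws the graded sample and minimizes the penalized loss
\[
\cJ(p)=\|f(p)-y\|_S^2+\eps\|p\|^2 .
\]
The minimum is attained because $\cJ$ is continuous and coercive. Theorem \ref{thm:main} is obtained by running the algorithm with $\eps$ and $\gamma$ both divided by a large constant.

\begin{algorithm}[h]
\caption{Graded Sampling for Single Neuron Models over Polynomials}\label{alg}
\textbf{input:} degree $q$, $1$-Lipschitz $f$ with $f(0)=0$, parameters $\eps\le\gamma$, query access to $y$.\\
\textbf{output:} approximate minimizer of $\|f(p)-y\|^2$ over $\cP_q$.
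\begin{algorithmic}[1]
\STATE Form the boxes of Definition \ref{def:mesh}.
\STATE Draw $N=\lceil C\gamma^{-2}(\gamma/\eps)^{\alpha}\log^{2k+1}(d/\eps)\rceil$ uniform points from each box and query $y$ at them.
\STATE \textbf{return} a minimizer $\hat p$ of $\cJ$ over $\cP_q$.
\end{algorithmic}
\end{algorithm}

\subsection{Concentration Bounds}

We start with the geometric lemma described in the introduction.

\begin{lemma}[No Thin Spikes]\label{lem:needle}
Let $u,v$ be real polynomials, of any degree, with $|u|,|v|\le1$ on the unit ball of $\mathbb{C}^k$. Let $F,G:\R\to\R$ be $1$-Lipschitz and let $g=F(u)-G(v)$. If $0<t\le1/2$ and $|g(0)|\ge t$, then
\[
\big|\{z\in\R^k:\ |z|\le1,\ |g(z)|\ge t/10\}\big|\ \ge\ \frac{c\,t^{k/2}}{\log^k(1/t)} .
\]
\end{lemma}

Bounded second derivatives would not be enough here. Take $F(s)=\relu(t-|s|)$ and a smooth bump $\chi$ of height $t$ and width $\sqrt t$. Then $F(z_1)-F(z_1+\chi(z_2))$ has height $t$ and a support of area only $O(t^{3/2})$. The proof has to use analyticity to exclude this behavior.

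Lemma \ref{lem:needle} lets us control the peaks of a difference of neurons by its energy.

\begin{lemma}\label{lem:ratio}
Let $\eps\le\xi\le1$ and $\Gamma=\xi^{-\alpha}\log^k(2/\xi)$. For all $p,p'\in\cP_{2q}$, the function $g=f(p)-f(p')$ satisfies
\[
\|g\|_\square^2\le C\,\Gamma\,\big(\|g\|^2+\xi\|p\|^2+\xi\|p'\|^2\big).
\]
\end{lemma}

\begin{proof}
For a box $B$ inside a cell $Q$, let $T_B=\max_B|g|$ and $M_B=M_Q(p)+M_Q(p')$. Then $T_B\le M_B$. Put $t_0=\xi^{2/(k+4)}$, so that $t_0^2=\xi^{1-\alpha}$ and $t_0^{k/2}=\xi^\alpha$.

By Lemma \ref{lem:local}, the boxes with $T_B\le t_0M_B$ contribute at most $C\xi^{1-\alpha}(\|p\|^2+\|p'\|^2)$ to $\|g\|_\square^2$. The same holds for the boxes touching $\partial\Omega$, by (G2) and because $\eps\le\xi^{1-\alpha}$.

Let $B$ be any other box, with side lengths $b_1,\dots,b_k$, and let $|g|$ attain $T_B$ at $x^0\in B$. Substitute $x_j=x^0_j+cb_jz_j$. For small $c$, the real unit ball is mapped into the union $B^*$ of $B$ and the boxes touching it, by (G1). The complex unit ball is mapped into the polydisc that defines $M_Q$. Apply Lemma \ref{lem:needle} with $u=p/M_B$, $v=p'/M_B$, $F(s)=G(s)=f(M_Bs)/M_B$ and $t=T_B/(2M_B)>t_0/2$. This gives
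\[
\int_{B^*}g^2\ \ge\ c\,|B|\,T_B^2\,\frac{t_0^{k/2}}{\log^k(2/t_0)}\ \ge\ \frac{c\,|B|\,T_B^2}{\Gamma}.
\]
Each box lies in at most $3^k$ of the sets $B^*$. Summing over $B$ finishes the proof.
\end{proof}

On a single box, \eqref{eq:taylor} shows that a polynomial has only polylogarithmically many effective parameters. A net argument on each box, combined with Lemma \ref{lem:ratio}, then gives the following.

\begin{lemma}\label{lem:conc}
Let $V=OPT+\eps\|p^*\|^2>0$ and let $A$ be a constant. Suppose the constant in $N$ is large enough in terms of $A$. Then with probability at least $48/50$, every $p\in\cP_{2q}$ with $\cJ(p)\le AV$ satisfies
\[
\cL(p)-\cL(p^*)\le\cJ(p)-\cJ(p^*)+2\eps\|p^*\|^2+\gamma\big(\|f(p)-f(p^*)\|^2+V\big).
\]
\end{lemma}

Lemmas \ref{lem:local}, \ref{lem:needle} and \ref{lem:conc} are proved in Appendix \ref{app}.

\subsection{Proof of Main Result}\label{sec:proof}

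\begin{proof}[Proof of Theorem \ref{thm:main}]
For later use, we consider any $\hat p\in\cP_{2q}$ with $\cJ(\hat p)\le\kappa\min_{\cP_q}\cJ$, where $1\le\kappa\le C$. The output of Algorithm \ref{alg} has $\kappa=1$.

If $V=0$, then $p^*=0$ and $y=0$ almost everywhere, so $\hat p=0$ almost surely. Assume $V>0$. Since $\E\cJ(p^*)=V$, Markov's inequality gives $\cJ(p^*)\le50V$ with probability at least $49/50$. In that case $\cJ(\hat p)\le50\kappa V$, and Lemma \ref{lem:conc} applies to $\hat p$. We also have $\|f(\hat p)-f(p^*)\|^2\le2\cL(\hat p)+2V$. Hence, with probability at least $47/50$,
\begin{equation}\label{eq:final}
(1-2\gamma)\,\cL(\hat p)\le OPT+2\eps\|p^*\|^2+\big(50(\kappa-1)+3\gamma\big)V .
\end{equation}
If $\kappa\le1+C\eps$, then since $\eps\le\gamma\le1/4$ we get $\cL(\hat p)\le(1+C\gamma)OPT+C\eps\|p^*\|^2$. Dividing $\eps$ and $\gamma$ by a constant gives \eqref{eq:goal}. The number of queries is $N$ times the number of boxes, which is the stated bound.
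\end{proof}

\section{Efficient Fitting}

The plan is to cut $\Omega$ into patches, fit each patch by exhaustive search, and join the pieces with a polynomial partition of unity. Inequality \eqref{eq:final} reduces Theorem \ref{thm:time} to the following deterministic statement.

\begin{lemma}\label{lem:opt}
One can compute $\hat p$ of degree at most $(1+\eta)q$ with $\cJ(\hat p)\le\kappa\min_{\cP_q}\cJ$, where
(a) $\kappa=1+C\eps$, within the time bound of Theorem \ref{thm:time}(a), or
(b) $\kappa=C$ for monotone $f$, within the time bound of Theorem \ref{thm:time}(b).
\end{lemma}

\begin{proof}
Let $s=O(\log(1/\eps))$ be the least integer with $(k+2^k)2^{-s}\le\eps^3/8$, and let $\omega=4\pi ks/(\eta q)$. Let $\ell=\lceil k/\eps^3\rceil$ in case (a) and $\ell=1$ in case (b). We describe a point $x$ by its angles $\theta_j=\arccos x_j\in[0,\pi]$.

For a shift $a\in\{0,\dots,\ell-1\}$, cut each angle at the points $3\omega(a+\ell\mathbb Z)$. This divides $\Omega$ into $O(d)$ \emph{patches} $U$. We carry out the construction below for every shift and keep the result with the smallest $\cJ$.

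\medskip\noindent\emph{Step 1: a partition of unity.} Let $\nu=1+\lfloor\eta q/(ks)\rfloor$. Consider the Jackson density on $[-\pi,\pi]$, proportional to
\[
\Big(\frac{\sin(\nu\zeta/2)}{\nu\sin(\zeta/2)}\Big)^{2s}.
\]
It is an even trigonometric polynomial of degree $s(\nu-1)\le\eta q/k$. The fraction is at least $2/\pi$ for $|\zeta|\le\pi/\nu$, and its absolute value is at most $\pi/(\nu|\zeta|)$. Since $\omega\ge4\pi/\nu$, integrating gives $\Pr[|\zeta|>\omega]\le4(\pi/8)^{2s}\le2^{-s}$.

Let $\zeta_1,\dots,\zeta_k$ be independent with this density, and define
\[
\phi_U(x)=\Pr\big[(\cos(\theta_j+\zeta_j))_{j\le k}\in U\big].
\]
Then $\phi_U\ge0$ and $\sum_U\phi_U=1$. Each $\phi_U$ is a product of even trigonometric polynomials of degree at most $\eta q/k$ in the angles. It is therefore a non-zero polynomial in $x$ of total degree at most $\eta q$.

Call $U$ \emph{near} the sample $x_i$ if it contains a point whose angles are all within $\omega$ of those of $x_i$. At most $2^k$ patches are near $x_i$, and the values $\phi_U(x_i)$ of all other patches sum to at most $k2^{-s}$. Call $U$ \emph{active} at $x_i$ if it is near and $\phi_U(x_i)\ge2^{-s}$. The inactive patches have total weight $\delta_i\le\eps^3/8$.

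\medskip\noindent\emph{Step 2: the local problems.} In case (a), call $x_i$ a \emph{seam point} if one of its angles is within $\omega$ of a cut. A sample is a seam point for at most $k$ shifts, and otherwise it has exactly one active patch. In case (b) we declare that there are no seam points.

Let $\chi_i=2/\eps$ at seam points and $\chi_i=\eps^2$ elsewhere. In both cases the average of $\chi_i$ over the shifts is at most $3\eps^2$. Let $S_U$ be the set of non-seam samples at which $U$ is active, and put
\[
R_U(p)=\eps\int_\Omega\phi_Up^2+\sum_iw_i\chi_i\phi_U(x_i)p(x_i)^2,\qquad
\cJ_U(p)=\sum_{i\in S_U}w_i\big(f(p(x_i))-y_i\big)^2+R_U(p).
\]
In Step 4 we find $p_U\in\cP_q$ with $\cJ_U(p_U)\le(1+2\eps)^2\min_{\cP_q}\cJ_U$. The result for this shift is $\hat p=\sum_U\phi_Up_U$, which has degree at most $(1+\eta)q$.

\medskip\noindent\emph{Step 3: gluing.} Let $\sigma=\sum_U\phi_Up_U^2$. By convexity, $\hat p^2\le\sigma$. Fix a sample $x_i$ and evaluate all functions there. If $x_i$ is a seam point, then $|f(\hat p)|\le|\hat p|$ gives
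\[
(f(\hat p)-y_i)^2\le(1+\eps)y_i^2+\chi_i\sigma .
\]
Otherwise let $\bar p=(1-\delta_i)^{-1}\sum_{U\text{ active}}\phi_Up_U$. By Cauchy--Schwarz,
\[
|\hat p-\bar p|\le\Big|\sum_{U\text{ inactive}}\phi_Up_U\Big|+\delta_i|\bar p|\le2\sqrt{\delta_i\sigma}.
\]
In case (a), $\bar p=p_U$ for the only active patch. In case (b), monotonicity places $f(\bar p)$ between the smallest and the largest active value $f(p_U)$. In both cases, since $(1+1/\eps)\cdot4\delta_i\le\eps^2$,
\[
(f(\hat p)-y_i)^2\le(1+\eps)\sum_{U\text{ active}}(f(p_U)-y_i)^2+\chi_i\sigma .
\]
Summing over the samples and using $\|\hat p\|^2\le\int\sigma$, we obtain
\begin{equation}\label{eq:glue}
\cJ(\hat p)\le(1+\eps)\Big(\sum_U\cJ_U(p_U)+\sum_{i\text{ seam}}w_iy_i^2\Big).
\end{equation}
Now let $p$ minimize $\cJ$ over $\cP_q$. At a seam point, $y_i^2\le(1+\eps)(f(p(x_i))-y_i)^2+\chi_ip(x_i)^2$. Every other sample lies in at most $\kappa_0$ of the sets $S_U$, where $\kappa_0=1$ in case (a) and $\kappa_0=2^k$ in case (b). Therefore
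\[
\sum_U\cJ_U(p)+\sum_{i\text{ seam}}w_iy_i^2\le\kappa_0(1+\eps)\cJ(p)+2\sum_iw_i\chi_ip(x_i)^2 .
\]
For some shift, the last sum is at most $3\eps^2\|p\|_S^2$, which is at most $C\eps\cJ(p)$ by Lemma \ref{lem:local}. For that shift, \eqref{eq:glue} gives $\cJ(\hat p)\le\kappa_0(1+C\eps)\cJ(p)$.

\medskip\noindent\emph{Step 4: solving a local problem.} The quadratic form $R_U$ is positive definite, and $R_U(p)\ge\eps\|\phi_Up\|^2$. Let $W(p)=\sum_{i\in S_U}w_ip(x_i)^2$. Since $\phi_U\ge2^{-s}$ on $S_U$, Lemma \ref{lem:local} applied to $\phi_Up\in\cP_{2q}$ gives $W\le K\cdot R_U$, where $K=C4^s/\eps=\mathrm{poly}(1/\eps)$.

The samples in $S_U$ lie in $O((\ell s/\eta)^k)$ cells. Let $Z$ be the space of $p\in\cP_q$ for which the degree $D$ Taylor polynomial of $\phi_Up$ at the center of each of these cells is zero. By \eqref{eq:taylor} and Lemma \ref{lem:local}, we have $W\le C4^{s-D}\eps^{-1}R_U$ on $Z$. Choose $D=O(\log(1/\eps))$ so that $W\le\eps^2R_U$ on $Z$. The $R_U$-orthogonal complement $E$ of $Z$ has dimension $\rho=O((\ell sD/\eta)^k)$, which does not depend on $d$.

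Write a minimizer of $\cJ_U$ as $p=p_E+p_Z$, with $p_E\in E$ and $p_Z\in Z$. Both $R_U(p_E)$ and $R_U(p_Z)$ are at most $R_U(p)$. As $f$ is $1$-Lipschitz,
\[
\sqrt{\cJ_U(p_E)}\le\sqrt{\cJ_U(p)}+\sqrt{W(p_Z)}\le(1+\eps)\sqrt{\cJ_U(p)} .
\]
Let $Y=\cJ_U(0)=\sum_{i\in S_U}w_iy_i^2$. Then $R_U(p_E)\le Y$. Also $Y\le2K\cJ_U(p)$, because $y_i^2\le2(f(p(x_i))-y_i)^2+2p(x_i)^2$. The function $\sqrt{\cJ_U}$ is $\sqrt{2K}$-Lipschitz in the norm $\sqrt{R_U}$. In that norm, cover the ball of radius $\sqrt Y$ in $E$ by a grid to within distance $\eps\sqrt Y/(2K)$. The best grid point $p_U$ satisfies $\sqrt{\cJ_U(p_U)}\le(1+2\eps)\sqrt{\cJ_U(p)}$, as required.

The grid has $(\rho/\eps)^{O(\rho)}$ points. Everything else is integration of polynomials and linear algebra, and takes time $\mathrm{poly}(d/(\eps\eta))$. Since $\rho=\mathrm{poly}(1/(\eps\eta))$ in case (a) and $\rho=\mathrm{poly}(\log(1/\eps)/\eta)$ in case (b), the time bounds follow.
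\end{proof}

\section{Lower Bounds}\label{sec:lower}

A polynomial can hide a small cap in the interior of $\Omega$. At a corner it can hide a taller spike on the same volume, because the spike does not need to come back down on all sides. This is why the boundary needs extra samples.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n=2\lfloor(q-2)/(4k+4)\rfloor+1=\Theta(q)$, let $T_n$ be the Chebyshev polynomial, and put
\[
\Psi(s)=\Big(\frac{T_n(s)}{ns}\Big)^{2k+2}.
\]
This is an even polynomial of degree at most $q-2$. Since $|T_n(s)|=|\sin(n\arcsin s)|$, we have $0\le\Psi(s)\le\min\{1,|ns|^{-2k-2}\}$ on $[-1,1]$, and $\Psi(s)\ge1/2$ for $|s|\le c/q$.

In each part we build targets $y_a=\relu(p_a)$ with disjoint supports and equal norms, such that $\eps\|p_a\|^2\le\|y_a\|^2/4$. Two of these targets are at distance $\sqrt2\|y_a\|$. So no output is acceptable for more than one of them.

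\medskip\noindent\emph{Part (a).} For $a\in[-1/2,1/2]^k$ and $h\le c/q$, let
\[
p_a(x)=\big(h^2-|x-a|^2\big)\,\Psi\big(|x-a|/(2\sqrt k)\big)\in\cP_q .
\]
Then $y_a$ is supported on the ball of radius $h$ around $a$, and $\|y_a\|^2\ge ch^{k+4}$. Also $|p_a(x)|\le Cq^{-2}\min\{1,(q|x-a|)^{-2k}\}$, so $\|p_a\|^2\le Cq^{-k-4}$. We may therefore take $h=C\eps^{1/(k+4)}/q$. There are $n_0=\Omega(h^{-k})=\Omega(d/\eps^{k/(k+4)})$ centers whose balls are disjoint.

Fix the algorithm's random bits and run it on $y=0$. Its queries meet at most $m$ balls, and its output is the same on every $y_a$ whose ball is missed. So it succeeds on at most $m+1$ targets. Averaging over the random bits gives $m+1\ge0.9\,n_0$.

\medskip\noindent\emph{Parts (b) and (c).} Let $\sigma_\pm(x)=\sum_j(1\mp x_j)$. For $h\le c/q^2$, let
\[
p_\pm=(h-\sigma_\pm)\,\Psi\big(\sqrt{\sigma_\pm/(2k)}\big)\in\cP_q .
\]
The targets $y_\pm$ are supported on simplices of volume at most $h^k$ at opposite corners, and $\|y_\pm\|^2\ge ch^{k+2}$. Also $|p_\pm|\le Cq^{-2}\min\{1,(q^2\sigma_\pm)^{-k}\}$, so $\|p_\pm\|^2\le Cq^{-2k-4}$. We may take $h=C\eps^{1/(k+2)}/q^2$. The two simplices then have volume $O(\eps^{k/(k+2)}/d^2)$.

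The uniform density is constant. The leverage score density is $\tau(x)/d$, where $\tau(x)=\max_{p\in\cP_q}p(x)^2/\|p\|^2$. Expanding in Legendre polynomials gives $\tau\le(q+1)^{2k}$, so this density is $O(d)$. If $m$ is below the stated bound, then with probability at least $3/4$ no sample falls in either simplex. On that event the algorithm sees the same data for $y_+$ and $y_-$. Its two success probabilities thus sum to at most $5/4$, a contradiction.
\end{proof}

\section{Discussion and Future Work}

The multi-index model was named in \cite{GHM} as an important next step, and for polynomial features our arguments cover it. Let $n$ be a constant and let $F:\R^n\to\R$ be a known $L$-Lipschitz function with $F(0)=0$. \emph{Theorems \ref{thm:main} and \ref{thm:time}(a) hold for models $F(p_1,\dots,p_n)$, with $\|p\|^2=\sum_j\|p_j\|^2$ and with exponent $k/(k+2)$ in place of $k/(k+4)$.}

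To see this, read $p$ as vector-valued in the proofs. The logarithm of the net size and the dimension $\rho$ grow by a factor $n$. The only step that uses a scalar non-linearity is Lemma \ref{lem:needle}. In its place, Cauchy's estimate shows that $g$ is $C$-Lipschitz near $0$, so $|g|\ge t/2$ on a ball of volume $ct^k$. Lemma \ref{lem:ratio} then follows with $t_0=\xi^{1/(k+2)}$ and $\alpha=k/(k+2)$.

The larger exponent is necessary once $n\ge k+1$. Take $F(s_0,\dots,s_k)=\relu(s_0-|(s_1,\dots,s_k)|)$, with $p_0=h\Psi$ and $p_j=(x_j-a_j)\Psi$, where $\Psi$ has the same argument as in part (a) of Section \ref{sec:lower}. The target is $\Psi\cdot\relu(h-|x-a|)$, whose squared norm is $\Omega(h^{k+2})$, while $\|p\|^2=O(q^{-k-2})$. The same counting argument gives $\Omega(d/\eps^{k/(k+2)})$ queries.

Our results have several limitations. The constants grow at least exponentially with $k$, so the bounds are meant for problems with few parameters and high degree. We have not shown that the dependence on $\gamma$ is optimal. We do not know whether the extra degree in Theorem \ref{thm:time} can be removed, or whether the running time can be made polynomial in $1/\eps$. The algorithm relies on exhaustive local search and does not explain the success of gradient descent observed in \cite{GHM}. Finally, we leave open the optimal rate when $f$ has to be learned as well.

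\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $P_n$ be the orthonormal Legendre polynomials. For each $j$, the derivatives $P_n^{(j)}$ with $n\ge j$ are orthogonal for the weight $(1-x^2)^j$, with squared norms $(n+j)!/(n-j)!\le(n+1)^{2j}$. Expanding $p\in\cP_{2q}$ in products of Legendre polynomials gives, for every multi-index $\beta$,
\[
\|\varphi_\beta\,\partial^\beta p\|\le(3q)^{|\beta|}\|p\|,\qquad\text{where }\varphi_\beta(x)=\prod_j(1-x_j^2)^{\beta_j/2}.
\]
Hence, for any constant $A$, the function $G=\sum_\beta\frac{(A/q)^{|\beta|}}{\beta!}\varphi_\beta|\partial^\beta p|$ satisfies $\|G\|\le e^{3Ak}\|p\|$.

Consider a side $I$ of a cell. By symmetry we may take $I=[\cos b,\cos a]$ with $0\le a<b\le\pi/2$ and $b-a=\pi/(2q)$. Then $|I|\le\pi b/(2q)$. On the half of $I$ nearer to $0$ we have $1-x^2\ge(1-\cos b)/2\ge cb^2$. So $3|I|\le A\sqrt{1-x^2}/q$ on that half, for a suitable $A$.

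Let $x$ lie in the product of these halves for a cell $Q$. Every point $z$ of the polydisc defining $M_Q$ has $|z_j-x_j|\le3|I_j|$. Taylor expansion at $x$ therefore gives $M_Q(p)\le G(x)$. Thus $|Q|\,M_Q(p)^2\le2^k\int_QG^2$, and we sum over $Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:needle}]
Let $E$ be the set in the statement and let $\Lambda=\log^2(1/t)$.

\medskip\noindent\emph{Step 1: reduction to a plane.} It suffices to show that $E\cap H$ has area at least $A=ct/\Lambda$ for every two-dimensional subspace $H$. Indeed, area at least $A/2$ then lies outside the centered disc of area $A/2$. For a uniformly random $H$, polar coordinates give
\[
|E|=c_k\,\E_H\int_{E\cap H}|z|^{k-2}\,dz\ \ge\ cA^{k/2}.
\]
The hypotheses pass to $H$, so we assume $k=2$.

\medskip\noindent\emph{Step 2: making $u$ a coordinate.} By Cauchy's estimates, the gradients and Hessians of $u$ and $v$ have norm at most an absolute constant $C_0$ on the complex ball of radius $1/2$. Shifting $F$ and $G$, we may subtract constants so that $u(0)=v(0)=0$. By symmetry assume $a=|\nabla u(0)|\ge|\nabla v(0)|$. Let $c_1$ be a small absolute constant.

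If $c_1a^2\le2t$, then $|u|+|v|\le t/2$ on a disc of radius $c\sqrt t$. That disc lies in $E$, and we are done.

Otherwise, replace $u(z)$, $v(z)$ and $g(z)$ by their values at $c_1az$ divided by $c_1a^2$. Rescale $F$ and $G$ to match, which keeps them $1$-Lipschitz. The role of $t$ is now played by $t'=t/(c_1a^2)\in[t,1/2]$. Returning to the old coordinates multiplies areas by $c_1^2a^2$, and $c_1^2a^2t'=c_1t$. So it is enough to prove the area bound for $t'$, which we rename $t$.

After a rotation, $\nabla u(0)=(1,0)$ and $|\nabla v(0)|\le1$. Both Hessians have norm at most $c_1C_0$ on the complex ball of radius $20$. For small $c_1$, the map $z\mapsto(u(z),z_2)$ is therefore $O(c_1)$-close to the identity on this ball, together with its first two derivatives. By the inverse function theorem it has a holomorphic inverse on the bidisc $\{|s|,|r|\le4\}$. The inverse is real at real points, where its Jacobian lies in $[1/2,2]$. In these coordinates,
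\[
g(s,r)=F(s)-G(\psi(s,r)),
\]
where $\psi$ is holomorphic on the bidisc, $\psi(0,0)=0$, $|\nabla\psi|\le2$ and $\|\nabla^2\psi\|\le1$. We have $|F(0)-G(0)|\ge t$. We must find a subset of $[-1,1]^2$ of area $ct/\Lambda$ on which $|g|\ge t/10$.

\medskip\noindent\emph{Step 3: slices.} Let $\omega=\max_{r\in[-1,1]}|\psi(0,r)|\le2$. If $\omega\le t/4$, then for $|s|\le t/8$ and all $r\in[-1,1]$ we have $|g(s,r)-g(0,0)|\le3|s|+\omega\le5t/8$, and we are done.

So assume $\omega>t/4$. Replacing $(\psi,G)$ by $(-\psi,G(-\,\cdot))$ if needed, assume $\psi(0,r_*)=\omega$ for some $r_*\in[-1,1]$. For real $|s|\le\omega/8$ and $r\in[-1,1]$,
\begin{equation}\label{eq:slice}
|\psi(s,r)|\le5\omega/4,\qquad\psi(s,0)\le\omega/4,\qquad\psi(s,r_*)\ge3\omega/4 .
\end{equation}
We now use analyticity. Truncating the Taylor series of $\psi(s,\cdot)$ at degree $D=O(\log(1/t))$ changes the function and its derivative on $[-1,1]$ by at most $t/4<\omega$. Markov's inequality for polynomials states that $\max|P'|\le D^2\max|P|$ on $[-1,1]$ when $\deg P\le D$. It gives $|\partial_r\psi(s,r)|\le C\Lambda\omega$. Consequently, if $|s|\le\omega/8$ and $X$ is a Borel set of values taken by $\psi(s,\cdot)$ on $[-1,1]$, then
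\begin{equation}\label{eq:pre}
\big|\{r\in[-1,1]:\psi(s,r)\in X\}\big|\ \ge\ \frac{|X|}{C\Lambda\omega}.
\end{equation}

\medskip\noindent\emph{Step 4: the case where $F$ varies.} Suppose $|F(s_1)-F(0)|\ge t/2$ for some $|s_1|\le\omega/8$. For every $x\in[\omega/4,3\omega/4]$, the number $G(x)$ is at distance at least $t/4$ from $F(0)$ or from $F(s_1)$. Hence for one $s\in\{0,s_1\}$, the set $X$ of such $x$ with $|F(s)-G(x)|\ge t/4$ has length at least $\omega/4$.

By \eqref{eq:slice}, $\psi(s,\cdot)$ takes every value in $X$. By \eqref{eq:pre}, $|g(s,r)|\ge t/4$ on a set of $r$ of length $c/\Lambda$. Since $g$ is $3$-Lipschitz in $s$, moving $s$ by up to $t/20$ keeps $|g|\ge t/10$. This gives area $ct/\Lambda$.

\medskip\noindent\emph{Step 5: the case where $F$ is nearly constant.} Suppose instead that $|F(s)-F(0)|<t/2$ for all $|s|\le\omega/8$. Then $|g|\ge t/4$ on
\[
Y=\{(s,r):\ |s|\le\omega/8,\ |r|\le1,\ |\psi(s,r)|\le t/4\},
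\]
and it remains to show $|Y|\ge ct/\Lambda$. Let $\beta=|\partial_s\psi(0,0)|$ and $b=|\nabla\psi(0,0)|$. There are three cases.

(i) Suppose $\max\{\beta,\sqrt t\}\ge\omega$. Take $|s|\le\omega/8$ with $s\,\partial_s\psi(0,0)\le0$. Then $\psi(s,0)\le-\beta|s|+s^2/2\le t/128$, while $\psi(s,r_*)>3t/16$. So $\psi(s,\cdot)$ takes every value in $[t/16,3t/16]$. By \eqref{eq:pre}, the slice of $Y$ at $s$ has length at least $ct/(\Lambda\omega)$. These $s$ fill an interval of length at least $\omega/8$, so $|Y|\ge ct/\Lambda$.

(ii) Suppose $\max\{\beta,\sqrt t\}<\omega$ and $b\le\sqrt t$. On the disc of radius $\sqrt t/8$ we have $|\psi|\le t/8+t/128$, so this disc lies in $Y$.

(iii) Suppose $\max\{\beta,\sqrt t\}<\omega$ and $b>\sqrt t$. By Step 3, $b\le\beta+C\Lambda\omega\le C'\Lambda\omega$. Put $h=\min\{b,\omega\}/16$, so that $bh\ge t/16$ and $h/b\ge c/\Lambda$. Take orthonormal coordinates $(z_1,z_2)$ with $z_1$ along $\nabla\psi(0,0)$. The square $|z_1|,|z_2|\le h$ lies inside $\{|s|\le\omega/8,\ |r|\le1\}$. On it,
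\[
|\psi-bz_1|\le h^2\le bh/16,\qquad|\nabla\psi|\le2b .
\]
On each segment of the square with $z_2$ fixed, $\psi$ therefore takes every value in $[-t/32,t/32]$, and it does so on a set of length at least $t/(32b)$. Hence $|Y|\ge ht/(16b)\ge ct/\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $r=f(p^*)-y$ and $g=f(p)-f(p^*)$, and define
\[
\Delta(g)=\big(\|g+r\|^2-\|r\|^2\big)-\big(\|g+r\|_S^2-\|r\|_S^2\big).
\]
The claim is equivalent to
\begin{equation}\label{eq:dev}
\Delta(g)\le\gamma\big(\|g\|^2+V\big)+\eps\|p\|^2+\eps\|p^*\|^2 .
\end{equation}

\noindent\emph{A net on each box.} Let $\delta=c_2\gamma\sqrt V$ for a small constant $c_2$. Every $p$ under consideration lies in the fixed ball $\|p\|^2\le AV/\eps$. By Lemma \ref{lem:local} and (G3), $M_Q(p)\le\mathrm{poly}(d/\eps)\cdot\delta$ on this ball. Truncate the Taylor series on each cell at degree $O(\log(d/\eps))$, using \eqref{eq:taylor}, and round the coefficients.

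This yields, for each box $B$, a fixed family $\mathcal N_B$ of at most $e^H$ functions, where $H=O(\log^{k+1}(d/\eps))$, such that every $g$ is uniformly within $\delta$ of a member on $B$. We may assume that $e^H$ is at least $50$ times the number of boxes. Let $g_0$ be the function that equals such an approximation of $g$ on each box. Write $\E_B$ and $\hat\E_B$ for the true and the sample average on $B$.

\medskip\noindent\emph{The quadratic term.} The average of $N$ independent copies of a variable $X\ge0$ falls below $\E X-a$ with probability at most $\exp(-Na^2/(2\E X^2))$ \cite{Maurer}. Apply this to $X=h^2$ for each $h\in\mathcal N_B$, and take a union bound. With probability at least $49/50$, for all $B$ and all $h\in\mathcal N_B$,
\[
\E_Bh^2-\hat\E_Bh^2\le2\sqrt{H/N}\cdot\sup_B|h|\cdot(\E_Bh^2)^{1/2}.
\]

\noindent\emph{The cross term.} Let $Z_B$ be the maximum of $|(\E_B-\hat\E_B)(rh)|/\sup_B|h|$ over non-zero $h\in\mathcal N_B$. Nemirovski's inequality states that independent centered vectors $X_i\in\R^n$ satisfy $\E\|\sum_iX_i\|_\infty^2\le C\log(2n)\sum_i\E\|X_i\|_\infty^2$ \cite{DGVW}. It gives $\E Z_B^2\le C(H/N)\,\E_Br^2$. By Markov's inequality, with probability at least $49/50$,
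\[
\sum_B|B|\,Z_B^2\le C(H/N)\|r\|^2 .
\]

\noindent\emph{Summing over boxes.} Assume both events hold. Each of our three norms of $g-g_0$ is at most $2^{k/2}\delta$, and $\|r\|^2\le V$. By Cauchy--Schwarz and then the arithmetic-geometric mean inequality,
\[
\Delta(g_0)\le C\sqrt{H/N}\,\|g_0\|_\square\big(\|g_0\|+\|r\|\big)
\le\frac\gamma4\big(\|g\|^2+V\big)+\frac{CH}{\gamma N}\big(\|g\|_\square^2+V\big).
\]
Apply Lemma \ref{lem:ratio} with $\xi=\eps/\gamma$. Since $N$ is at least a large constant times $H\Gamma/\gamma^2$, the last term is at most $\frac\gamma4(\|g\|^2+V)+\eps\|p\|^2+\eps\|p^*\|^2$.

Finally, $\|g+r\|\le\|g\|+\sqrt V$ and $\|g+r\|_S^2\le\cJ(p)\le AV$. So for small $c_2$,
\[
\Delta(g)-\Delta(g_0)\le C\delta\big(\|g\|+\sqrt V\big)\le\frac\gamma2\big(\|g\|^2+V\big).
\]
Adding these bounds gives \eqref{eq:dev}.
\end{proof}

\end{document}
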